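\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\density}[1]{\ketbra{#1}{#1}}
\newcommand{\tensor}{\otimes}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\id}{\mathbf{1}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\transpose}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\Dh}{\mathrm{D}_{\mathrm{H}}}
\newcommand{\bomega}{{\overline{\omega}}}
\DeclareMathOperator{\trace}{Tr}
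\DeclareMathOperator{\rI}{I}
\DeclareMathOperator{\rS}{S}
\DeclareMathOperator{\rF}{F}
\DeclareMathOperator{\rP}{P}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\expct}{\mathbb{E}}

\title{\textbf{One-shot state redistribution with a helper:\\
quantum Markov chains of maximal cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anshu, Bab Hadiashar, Jain, Nayak, and Touchette bound the cost of one-shot
quantum state redistribution by a distance from quantum Markov chains. We show
that this connection can fail by the largest possible amount when a third,
cooperating party holds part of the state. For every~$n$ we give a stabilizer
state that is a Markov chain across both cuts separating the sender from the
receiver. An $n$-qubit register of this state can be redistributed exactly, with
no communication, if any two parties are merged or if the output of any one party
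is ignored. Yet for the three parties together, with arbitrary shared entanglement
and any number of rounds, the best squared fidelity attainable with $q \le n$
qubits of total communication is exactly~$2^{q-n}$.

More generally, we associate a state with each projective representation of a
finite group. Its zero-error cost and its asymptotic rate both equal the logarithm
of the least degree of a representation with the same multiplier. It follows that,
with a helper, the rate is not determined by the spectra of the marginals, and
that moving two registers may be free while moving one of them has maximal cost.
The lower bound rests on a Loomis--Whitney inequality for operators.
\end{abstract}

\section{Introduction}

\subsection{Background and result}

Quantum state redistribution is the problem of moving one register of a shared
pure state~$\ket{\psi}^{RABC}$. Alice holds~$AC$, Bob holds~$B$, and an inactive
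reference party, Ref, holds~$R$. Using free entanglement and as little
communication as possible, Alice and Bob have to arrive at the same state with~$C$
in Bob's hands. The optimal asymptotic rate is $\frac12 \rI(R:C\,|\,B)$ qubits per
copy~\cite{DY08}. It vanishes exactly when~$\psi^{RBC}$ is a quantum Markov chain.
In that case even a single copy can be redistributed with no communication and
arbitrarily small error, by the structure theorem for such chains~\cite{HJPW04}
and embezzlement~\cite{vDH03}.

Anshu, Bab Hadiashar, Jain, Nayak, and Touchette~\cite{ABJNT} turned this fact
into a bound for all states. Improving on ref.~\cite{AJW18}, they gave a one-shot
protocol with error $\mathrm{O}(\sqrt{\epsilon})$ and cost
$\Delta^\epsilon(R:C\,|\,B) + \mathrm{O}(\log \frac1\epsilon)$, where
\begin{equation}
\label{eq-markov-bound}
\Delta^\epsilon(R:C\,|\,B) \quad \eqdef \quad \frac12 \min_{\psi',\,\sigma}
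\Big[ \Dmax\big(\psi'^{RBC} \big\| \sigma^{RBC}\big)
- \Dh^\epsilon\big(\psi'^{BC} \big\| \sigma^{BC}\big) \Big] \enspace.
\end{equation}
Here $\Dmax$ and $\Dh^\epsilon$ are the max-relative entropy and the hypothesis
testing relative entropy, $\psi'$ is within distance~$\epsilon$ of~$\psi$,
and~$\sigma$ ranges over a certain set of Markov extensions of~$\psi'^{RB}$.

We ask how far this result can be improved when a third party is willing to help.
The state is now~$\ket{\psi}^{RABCH}$, and a \emph{helper} holds~$H$ both before
and after the protocol. The three parties may share any entangled state and may
all send messages to one another. We count the total communication. If the helper
stays idle, then~$H$ is part of the reference, and ref.~\cite{ABJNT} gives the
bound~$\Delta^\epsilon(RH:C\,|\,B)$. This can be very wasteful. If~$C$ is
maximally entangled with~$H$, the rate with an idle helper is~$\log|C|$, whereas
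an active helper just substitutes a maximally entangled state shared with Bob.

There are two cuts that separate Alice from Bob, according to whom the helper
joins. They show that the rate is at least
\[
\frac12 \max \big\{ \rI(R:C\,|\,B), \; \rI(R:C\,|\,BH) \big\} \enspace.
\]
Bounds obtained from cuts are tight for several multiparty tasks, including
distributed compression and assisted distillation from pure states with free
classical communication~\cite{HOW07,DH10}. One might therefore hope to
replace~$\Delta^\epsilon(RH:C\,|\,B)$ by some function
of~$\Delta^\epsilon(R:C\,|\,B)$ and~$\Delta^\epsilon(R:C\,|\,BH)$.

One obstacle is of a familiar kind: an operation that does not signal need not be
implementable with entanglement alone~\cite{PR94,BGNP01}. Suppose that Bob has a
bit~$y$, the helper has a bit~$z$, and Alice and Ref have copies of both, all in
uniform superposition. Let~$C$ and a further qubit of the helper be in a Bell
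state of parity~$yz$. Both cuts are Markov chains, but an exact protocol without
communication would let Bob and the helper win the CHSH game with certainty,
contrary to the Tsirelson bound~\cite{Tsi80}. This obstacle still involves only
two parties, since it remains when Alice's output is ignored. We therefore
consider six \emph{two-party relaxations} of the task, obtained by merging any two
parties or by ignoring the output of any one. Our main result is that all six can
be free while no compression at all is possible.

\begin{theorem}
\label{thm-intro}
There is a stabilizer state~$\ket{\psi}^{RABCH}$ on twelve qubits, with~$C$ a
single qubit, such that the following hold for~$\psi^{\tensor n}$, for
every~$n \ge 1$.
\begin{enumerate}
\item Both cuts are Markov chains, i.e., $\rI(R:C\,|\,B) = \rI(R:C\,|\,BH) = 0$.
Every two-party relaxation can be solved with no communication and no error.
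\item For each $q \in \{0, \dotsc, n\}$, the largest squared fidelity of a
three-party redistribution protocol with~$q$ qubits of total communication is
exactly~$2^{q-n}$. The protocol may use any finite-dimensional shared state and
any fixed schedule of messages.
\end{enumerate}
\end{theorem}

Thus error~$\epsilon$ in purified distance requires
$n - \log\frac{1}{1-\epsilon^2}$ qubits, and sending the~$n$ qubits directly is
essentially optimal. The known converse bounds for state
redistribution~\cite{DY08,BCT16,LWD16}, including the recent one of George, Berta,
and Tomamichel~\cite{GBT26}, concern two parties. By the first part of the
theorem, no converse applied to one of the relaxations can give a positive bound
here.

The state belongs to a family for which we determine the cost exactly
(Theorem~\ref{thm-main}). The family has one member for each projective
representation~$\pi$ of a finite group. The zero-error cost and the asymptotic
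rate both equal~$\log m(\pi)$, where~$m(\pi)$ is the least degree of a projective
representation with the same multiplier as~$\pi$. So the cost depends only on a
class in the second cohomology of the group. The same classes label
symmetry-protected phases of spin chains~\cite{PTBO10,CGW11}. The formula has two
further consequences.

\begin{corollary}
\label{cor-intro}
For state redistribution with a helper, the following hold for every~$n \ge 1$.
\begin{enumerate}
\item There are pure states $\varphi_0, \dotsc, \varphi_n$ on the same
registers~$R,A,B,C,H$, with $|C| = 2^n$, such that~$\varphi_k$ has asymptotic
rate~$k$, while the spectrum of its marginal on each subset of the five registers
is independent of~$k$.
\item There is a pure state in which Alice holds $n$-qubit registers~$C_1$
and~$C_2$ such that moving~$C_1 C_2$ to Bob needs no communication, while
moving~$C_1$ alone has asymptotic rate~$n$.
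\end{enumerate}
\end{corollary}

The first part rules out any formula for the rate in terms of the von Neumann or
R\'enyi entropies of the marginals. It has long been known that such entropies do
not govern the conversion of tripartite states by local operations and classical
communication~\cite{LPSW05}, but those conversions are trivial once entanglement
is free. The second part has no counterpart for two parties, where
$\rI(R:C_1C_2\,|\,B) \ge \rI(R:C_1\,|\,B)$.

\subsection{Techniques}

Let~$\pi$ be a projective representation of a finite group~$G$, so that
$\pi(y)\pi(z) = \omega(y,z)\,\pi(yz)$ for some phases~$\omega(y,z)$. In our state
Ref holds a pair~$(y,z)$ in superposition, and Alice, Bob, and the helper hold the
\emph{labels} $yz$, $y$, and~$z$, respectively. The register~$C$ is half of a
maximally entangled state shared with the helper, rotated by~$\pi(yz)$. As in the
protocol for Markov chains described in ref.~\cite{ABJNT}, the parties can try to
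remove~$C$ on Alice's side and create it afresh on Bob's side. Alice undoes the
rotation, and Bob and the helper apply~$\pi(y)$ and~$\pi(z)^\transpose$ to a new
maximally entangled state. The result is correct except for the
phase~$\omega(y,z)$. The entire cost lies in cancelling this phase.

For the lower bound we expand the protocol over the basis states of its messages,
following Yao and Kremer~\cite{Yao93,Kremer95}, and take a Fourier transform over
the irreducible representations with multiplier~$\omega$. Each summation index is
then shared by exactly two parties, so the fidelity is a matrix element of an
operator of the form
\begin{equation}
\label{eq-triangle-form}
\sum_{\alpha,\beta,\gamma} K_{\alpha\beta} \tensor L_{\beta\gamma} \tensor
M_{\gamma\alpha} \enspace.
\end{equation}
If the entries were scalars, this would be the trace of a product of three
matrices. Its modulus would be at most the product of their Hilbert--Schmidt
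norms, which is a form of the Loomis--Whitney inequality~\cite{LW49}. We would
then be repeating the Fourier proof of the mixing theorem of Gowers for
quasirandom groups~\cite{Gowers08}.

The passage from scalars to operators is the main difficulty, since entanglement
can increase the value of a trilinear form by an unbounded factor~\cite{PWPVJ08}.
Earlier work controls this increase for restricted types of shared
states~\cite{BBLV09}, or through hypergraph and uniformity norms when the inputs
are independent or the phase is a function of one linear form on an abelian
group~\cite{BBBLL18,BP18}. Bene Watts and Helton~\cite{BH23} characterize the
three-player XOR games that have perfect strategies. To obtain the exact fidelity
we need an estimate that holds for every shared state and loses no constant. We
prove that the norm of~\eqref{eq-triangle-form} is at most the product, over the
three parties, of the geometric mean of the row and column norms of that party's
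operators (Theorem~\ref{thm-triangle}). As far as we know, this inequality is new.
Its proof applies the Cauchy--Schwarz inequality in two ways. Neither bound
suffices alone, but the two are given by commuting operators, and we may take
their geometric mean.

The geometric mean also gives the right dependence on communication. Removing the
messages in the usual way, by guessing the outcomes of teleportation, loses a
factor of four in squared fidelity for each qubit. It would yield only~$n/2$ in
Theorem~\ref{thm-intro}. Our inequality loses a factor of two.

\subsection{Organization of the paper}

Section~\ref{sec-prelim} fixes notation, recalls projective representations, and
defines the task. It includes short proofs of some standard facts.
Section~\ref{sec-main} states the general result. We work out the twelve-qubit
example in Section~\ref{sec-pauli}, give the optimal protocol in
Section~\ref{sec-protocol}, and prove the lower bound in Section~\ref{sec-lower}.
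Section~\ref{sec-iid} contains the asymptotic rate region and the proof of
Corollary~\ref{cor-intro}. Section~\ref{sec-outlook} lists some open questions.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Mathematical notation and background}

Hilbert spaces are finite dimensional and logarithms are to base two. Superscripts
name registers, $|A|$ is the dimension of~$A$, and~$\psi$ stands
for~$\density{\psi}$. We often omit tensor factors equal to the identity. The
symbol~$\expct$ denotes a uniform average. The maximally entangled state
$\ket{\Phi_d} \eqdef d^{-1/2} \sum_{i=1}^d \ket{i}\ket{i}$ satisfies
\begin{equation}
\label{eq-transpose}
(U \tensor V^\transpose) \ket{\Phi_d} \quad = \quad (UV \tensor \id) \ket{\Phi_d}
\end{equation}
for all $d \times d$ matrices~$U$ and~$V$.

The fidelity of a state~$\phi$ with a pure state~$\psi$ is
$\rF(\phi,\psi) \eqdef \bra{\psi}\phi\ket{\psi}^{1/2}$, and their purified
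distance is $\rP(\phi,\psi) \eqdef (1 - \rF(\phi,\psi)^2)^{1/2}$. Fidelity does
not decrease under quantum operations. In terms of the von Neumann entropy~$\rS$,
the conditional mutual information is
$\rI(R:C\,|\,B) \eqdef \rS(RB) + \rS(BC) - \rS(B) - \rS(RBC)$. A state for which
it vanishes is a \emph{quantum Markov chain}. For a pure state on~$RABCH$ we have
$\rI(R:C\,|\,BH) = \rI(R:C\,|\,A)$.

For a finite family $K = (K_i)$ of operators from one Hilbert space to another,
define
\[
\row(K) \quad \eqdef \quad \Big\| \sum_i K_i K_i^\dagger \Big\|
\qquad \text{and} \qquad
\col(K) \quad \eqdef \quad \Big\| \sum_i K_i^\dagger K_i \Big\| \enspace,
\]
where~$\|\cdot\|$ is the operator norm. These are the \emph{squares} of the usual
row and column norms. If the family has several indices, the sums run over all of
them. The operator $\sum_i K_i \tensor N_i$ is the product of the block row with
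entries~$K_i \tensor \id$ and the block column with entries~$\id \tensor N_i$.
This gives the standard operator Cauchy--Schwarz inequality
\begin{equation}
\label{eq-cs}
\Big\| \sum_i K_i \tensor N_i \Big\|^2 \quad \le \quad \row(K) \col(N) \enspace.
\end{equation}

The next lemma follows from the monotonicity of the operator geometric
mean~\cite{PW75}. We give a direct proof.

\begin{lemma}
\label{lem-mean}
Let~$S$ and~$T$ be commuting positive semi-definite operators on~$\cH$. Let~$f$ be
a linear functional such that $|f(v)|^2 \le \langle v, Sv \rangle$ and
$|f(v)|^2 \le \langle v, Tv \rangle$ for all~$v \in \cH$. Then
$|f(v)|^4 \le \|v\|^2 \langle v, STv \rangle$ for all~$v \in \cH$.
\end{lemma}

\begin{proof}
Take a common orthonormal eigenbasis~$(e_i)$ with eigenvalues~$s_i$ and~$t_i$. Let
$f_i \eqdef f(e_i)$ and $J \eqdef \{ i : f_i \neq 0 \}$. The hypotheses for
$v = e_i$ show that $s_i, t_i > 0$ when~$i \in J$. The first hypothesis for
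$v = \sum_{i \in J} (\overline{f_i}/s_i)\, e_i$ shows that
$\sum_{i \in J} |f_i|^2/s_i \le 1$. Likewise $\sum_{i \in J} |f_i|^2/t_i \le 1$.
So $\sum_{i \in J} |f_i|^2/\sqrt{s_i t_i} \le 1$ by the Cauchy--Schwarz
inequality. For any $v = \sum_i v_i e_i$, two more applications of that inequality
give
\[
|f(v)|^2 \quad \le \quad \sum_i \sqrt{s_i t_i}\; |v_i|^2
\quad \le \quad \|v\| \Big( \sum_i s_i t_i |v_i|^2 \Big)^{1/2} \enspace. \qedhere
\]
\end{proof}

\subsection{Projective representations}

Let~$G$ be a finite group with identity~$e$. A \emph{projective representation} of
degree~$d$ is a map~$\pi$ from~$G$ to the $d \times d$ unitary matrices such that
$\pi(e) = \id$ and
\[
\pi(y)\,\pi(z) \quad = \quad \omega(y,z)\,\pi(yz) \qquad \text{for all } y,z \in G
\enspace,
\]
for some scalars~$\omega(y,z)$. These have modulus one, and
$\omega(e,y) = \omega(y,e) = 1$. We call~$\omega$ the \emph{multiplier} and~$\pi$
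an \emph{$\omega$-representation}. We write~$m(\pi)$ for the least positive degree
of an $\omega$-representation. In particular, $m(\pi) = 1$ for an ordinary
representation.

Let~$\widehat{G}_\omega$ contain one irreducible $\omega$-representation from each
unitary equivalence class, and let~$d_\rho$ be the degree
of~$\rho \in \widehat{G}_\omega$. The Schur orthogonality relations and the
Peter--Weyl theorem hold for any multiplier.

\begin{theorem}[see, e.g.,~\cite{Karpilovsky85,Cheng15}]
\label{thm-pw}
The functions $x \mapsto \sqrt{d_\rho}\, \rho(x)_{jk}$, for
$\rho \in \widehat{G}_\omega$ and $1 \le j,k \le d_\rho$, form an orthonormal
basis of~$\complex^G$ under the inner product
$\langle f, g \rangle = \expct_x \overline{f(x)} g(x)$.
\end{theorem}

Completeness of this basis means that
$\sum_\rho d_\rho \trace(\rho(x)^\dagger \rho(x')) = |G|\, \delta_{x,x'}$. Setting
$x' = yz$ and multiplying by~$\omega(y,z)$, we get
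\begin{equation}
\label{eq-fourier}
\sum_{\rho \in \widehat{G}_\omega} d_\rho
\trace\!\big( \rho(x)^\dagger \rho(y) \rho(z) \big)
\quad = \quad |G|\; \omega(y,z)\; \delta_{x,yz} \enspace.
\end{equation}

Given projective representations~$\pi_1$ of~$G_1$ and~$\pi_2$ of~$G_2$, let
$\pi_1 \boxtimes \pi_2$ denote the projective representation
$(x_1,x_2) \mapsto \pi_1(x_1) \tensor \pi_2(x_2)$ of~$G_1 \times G_2$.

\begin{lemma}
\label{lem-product}
We have $m(\pi_1 \boxtimes \pi_2) = m(\pi_1)\, m(\pi_2)$.
\end{lemma}

\begin{proof}
Let~$\omega_i$ be the multiplier of~$\pi_i$. Tensoring two representations of
least degree gives the upper bound. Conversely, a representation with the
multiplier of $\pi_1 \boxtimes \pi_2$ restricts to an $\omega_1$-representation
of~$G_1 \times \{e\}$ and an $\omega_2$-representation of~$\{e\} \times G_2$, and
these commute. An isotypic component of the first has the
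form~$\cH_1 \tensor \cH_2$ with~$\cH_1$ irreducible. By the Schur lemma, the
second preserves this component and acts on~$\cH_2$ alone. So
$\dim \cH_i \ge m(\pi_i)$ for~$i = 1,2$.
\end{proof}

\subsection{Quantum state redistribution with a helper}

In a \emph{protocol}, Alice, Bob, and the helper start with their input registers
and an arbitrary shared state on~$E_A E_B E_H$, in tensor product with the input.
They carry out a fixed finite sequence of steps. In each step, one party applies a
quantum operation to its own registers, or sends a register to another party. The
six ordered pairs of parties are called \emph{links}. The \emph{cost} is the sum
of~$\log|Q|$ over all messages~$Q$ on all links. No one acts on~$R$.

To redistribute~$\ket{\psi}^{RABCH}$, the three parties start with~$AC$, $B$,
and~$H$, and output~$A$, $BC$, and~$H$, respectively. If the final state
is~$\phi^{RABCH}$, the protocol has fidelity~$\rF(\phi,\psi)$ and
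error~$\rP(\phi,\psi)$. The \emph{asymptotic rate} of~$\psi$ is the infimum of
the numbers~$r$ such that~$\psi^{\tensor n}$ can be redistributed at
cost~$nr + \mathrm{o}(n)$ with error tending to zero.

There are two kinds of \emph{two-party relaxation}. When two parties are
\emph{merged}, the messages between them are not counted in the cost. When a party
is \emph{ignored}, we trace out its output registers from both~$\phi$ and~$\psi$
before comparing the states. Zero error then means that the remaining marginals
are equal.

\subsection{Decomposing interactive protocols}
\label{sec-decompose}

We may give Alice a purification of the shared state, and replace each local
operation by an isometry whose environment stays with the party who applies it.
This changes neither the cost nor the output. The shared state is then a pure
state~$\ket{\theta}^{E_A E_B E_H}$. The protocol is an isometry~$V$ that produces
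the output registers together with leftover registers~$E_A'$, $E_B'$, and~$E_H'$.
The following is the Yao--Kremer decomposition~\cite{Yao93,Kremer95} of~$V$, with
the row and column norms recorded.

\begin{lemma}
\label{lem-decompose}
If the protocol has cost~$q$, then
$V = \sum_{a,b,c} K_{ab} \tensor L_{bc} \tensor M_{ca}$, where the
families~$K$, $L$, and~$M$ map the initial to the final registers of Alice, Bob,
and the helper, respectively, and
\[
\row(K)\row(L)\row(M) \quad \le \quad 2^q \enspace, \qquad
\col(K)\col(L)\col(M) \quad \le \quad 2^q \enspace.
\]
\end{lemma}

\begin{proof}
Sending a register of dimension~$D$ is the operator
$\sum_{t=1}^D \bra{t} \tensor \ket{t}$, where~$\bra{t}$ removes the register from
the sender and~$\ket{t}$ adds it to the receiver. Expand every message in this
way. Let~$a$ list the indices of the messages between the helper and Alice, in
either direction. Let~$b$ list those between Alice and Bob, and~$c$ those between
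Bob and the helper. This gives the stated form.

Alice's operator is a product $K_{ab} = W_s \dotsm W_1$. Each factor is an
isometry, a bra, or a ket, and each bra or ket has its own summation index. An
isometry satisfies $W^\dagger W = \id$ and $WW^\dagger \preceq \id$. A bra
satisfies $\sum_t W^\dagger W = \id$ and $\sum_t WW^\dagger = D\,\id$. For a ket
these two values are exchanged. Evaluate $\sum_{a,b} K_{ab} K_{ab}^\dagger$ and
$\sum_{a,b} K_{ab}^\dagger K_{ab}$ from the innermost pair of factors outwards. We
find that~$\row(K)$ is at most the product of the dimensions of the messages Alice
sends, and~$\col(K)$ is at most the product for the messages she receives. The
same holds for the other parties. The lemma follows since every message has one
sender and one receiver.
\end{proof}

\section{The new lower bound}
\label{sec-main}

Let~$\pi$ be a projective representation of a finite group~$G$, with degree~$d$
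and multiplier~$\omega$. Let $H = H_0 H_1$, and define
\begin{equation}
\label{eq-state}
\ket{\psi_\pi}^{RABCH} \quad \eqdef \quad \frac{1}{|G|} \sum_{y,z \in G}
\ket{y,z}^R \ket{yz}^A \ket{y}^B \ket{z}^{H_0} \tensor
\big( \pi(yz) \tensor \id \big) \ket{\Phi_d}^{C H_1} \enspace.
\end{equation}
We call~$A$, $B$, and~$H_0$ the label registers. This section proves the following
general form of our result.

\begin{theorem}
\label{thm-main}
Let~$\pi$ be a projective representation of a finite group, and let
$m \eqdef m(\pi)$. The following hold for the redistribution of~$\psi_\pi$ with a
helper.
\begin{enumerate}
\item We have $\rI(R:C\,|\,B) = \rI(R:C\,|\,BH) = 0$, and every two-party
relaxation has a protocol with zero cost and zero error.
\item For each of the six links, there is a zero-error protocol whose only message
has dimension~$m$ and is sent along that link.
\item The output~$\phi$ of any protocol with cost~$q$ satisfies
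$\rF(\phi,\psi_\pi)^2 \le 2^q/m$.
\end{enumerate}
Hence the optimal cost with error at most $\epsilon \in [0,1)$ lies between
$\log m - \log\frac{1}{1-\epsilon^2}$ and~$\log m$.
\end{theorem}

We begin by reducing the task to one that involves only the labels. For a
function~$g$ on~$G \times G$ with values of modulus one, let
\[
\ket{\chi_g} \quad \eqdef \quad \frac{1}{|G|} \sum_{y,z \in G} g(y,z)\,
\ket{y,z}^R \ket{yz}^A \ket{y}^B \ket{z}^{H_0} \enspace.
\]
In the \emph{phase task}, the parties start with~$\chi_1$ and have to
output~$\chi_\bomega$, each keeping its label register. Fidelity, error, and the
relaxations are defined as before.

\begin{lemma}
\label{lem-reduction}
A protocol for redistributing~$\psi_\pi$ yields a protocol for the phase task with
the same messages and no smaller fidelity, and conversely. A zero-error protocol
for a two-party relaxation of the phase task yields one for the same relaxation of
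redistribution, with the same messages.
\end{lemma}

\begin{proof}
Define the controlled unitary operators
\[
\Gamma_A \eqdef \sum_x \density{x}^A \tensor \pi(x)^C , \quad
\Gamma_B \eqdef \sum_y \density{y}^B \tensor \pi(y)^C , \quad
\Gamma_H \eqdef \sum_z \density{z}^{H_0} \tensor \big(\pi(z)^\transpose\big)^{H_1} .
\]
By Eq.~\eqref{eq-transpose} and the definition of~$\omega$,
\begin{equation}
\label{eq-two-forms}
\ket{\psi_\pi} \quad = \quad \Gamma_A \big( \ket{\chi_1} \ket{\Phi_d}^{CH_1} \big)
\quad = \quad (\Gamma_B \tensor \Gamma_H)
\big( \ket{\chi_\bomega} \ket{\Phi_d}^{CH_1} \big) \enspace.
\end{equation}
Given a redistribution protocol, the parties solve the phase task as follows.
Alice and the helper share~$\Phi_d$, and Alice applies~$\Gamma_A$. They all run
the protocol. Bob and the helper then apply~$\Gamma_B^\dagger$
and~$\Gamma_H^\dagger$, and discard~$CH_1$.

For the converse, Alice applies~$\Gamma_A^\dagger$ to~$\psi_\pi$, and she and the
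helper discard~$CH_1$. The parties run the protocol for the phase task. Bob and
the helper then take a copy of~$\Phi_d$ shared between them as the new~$CH_1$, and
apply~$\Gamma_B$ and~$\Gamma_H$.

In both directions the claim about fidelity follows from
Eq.~\eqref{eq-two-forms} and monotonicity. This also covers merged parties.
Finally, suppose two states agree once the registers of a given party are traced
out. They still do after we add~$\Phi_d$ and apply local unitary operators. This
covers an ignored party.
\end{proof}

\subsection{The Pauli example}
\label{sec-pauli}

Let $G = \integers_2^2$ and $\pi(x) \eqdef X^{x_1} Z^{x_2}$, where~$X$ and~$Z$ are
the Pauli matrices. The registers $R,A,B,C,H$ of $\psi \eqdef \psi_\pi$ consist of
$4,2,2,1,3$ qubits, respectively. The state can be prepared with Hadamard,
controlled-$X$, and controlled-$Z$ gates, so it is a stabilizer state. The
multiplier is
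\[
\omega(y,z) \quad = \quad (-1)^{y_2 z_1} \enspace.
\]
In any $\omega$-representation the images of~$(1,0)$ and~$(0,1)$ anticommute.
Hence~$m(\pi) = 2$.

Here the phase task is to apply a controlled-$Z$ gate to one qubit of Bob and one
qubit of the helper, while Alice holds~$y+z$. Any two parties together know~$y$
and~$z$, so they can apply the sign once they are merged. With no communication,
Bob and the helper can apply the phases~$\mathrm{i}^{\,y_2}$
and~$\mathrm{i}^{\,z_1}$, where $y_2, z_1 \in \{0,1\}$. This achieves squared
fidelity
\begin{equation}
\label{eq-half}
\Big| \expct_{y,z}\; (-1)^{y_2 z_1}\, \mathrm{i}^{\,y_2}\, \mathrm{i}^{\,z_1} \Big|^2
\quad = \quad \Big| \frac{1+\mathrm{i}}{2} \Big|^2 \quad = \quad \frac12 \enspace.
\end{equation}
Theorem~\ref{thm-main} implies that shared entanglement cannot improve on this,
and that nothing is gained by treating many copies jointly.

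\begin{proof}[Proof of Theorem~\ref{thm-intro}, given Theorem~\ref{thm-main}]
After regrouping registers, $\psi^{\tensor n}$ is the state~\eqref{eq-state}
for~$\pi^{\boxtimes n}$. By Lemma~\ref{lem-product},
$m(\pi^{\boxtimes n}) = 2^n$. So Theorem~\ref{thm-main} gives the first statement
and the upper bound~$2^{q-n}$. To attain the bound, Alice sends~$C$ directly
for~$q$ of the copies. For each of the other~$n-q$ copies, the parties use
Lemma~\ref{lem-reduction} with the strategy in Eq.~\eqref{eq-half}.
\end{proof}

\subsection{The protocol for arbitrary groups}
\label{sec-protocol}

We now prove the first two parts of Theorem~\ref{thm-main}.

\paragraph{The Markov conditions.}
By Eq.~\eqref{eq-transpose}, we obtain~$\ket{\psi_\pi}$ from
$\ket{\chi_1}\ket{\Phi_d}$ by applying~$\pi(yz)^\transpose$ to~$H_1$. This
operation can be controlled by~$A$, in which case it acts only on~$AH$. It can
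also be controlled by~$BH_0$, in which case it acts only on~$BH$. Therefore
\[
\psi_\pi^{RBC} \quad = \quad \chi_1^{RB} \tensor \frac{\id^C}{d}
\qquad \text{and} \qquad
\psi_\pi^{RAC} \quad = \quad \chi_1^{RA} \tensor \frac{\id^C}{d} \enspace.
\]
So $\rI(R:C\,|\,B) = 0$ and $\rI(R:C\,|\,BH) = \rI(R:C\,|\,A) = 0$.

\paragraph{The protocol.}
By Lemma~\ref{lem-reduction} it suffices to solve the phase task. Let~$\rho$ be an
$\omega$-representation of degree~$m$. Then
\[
\rho(yz)\, \rho(z)^\dagger \rho(y)^\dagger \quad = \quad \bomega(y,z)\, \id \enspace,
\]
and each factor on the left depends on the label of one party. Since the product
is a scalar, a cyclic shift of the factors does not change it. Taking transposes
reverses the order of the parties. Thus, however we number the parties as~$1,2,3$,
there are $m \times m$ unitary matrices~$U_i$, each depending only on the label of
party~$i$, such that $U_2 U_1 U_3 = \bomega(y,z)\, \id$. The following protocol
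uses the link from party~$1$ to party~$2$. Each unitary operator is controlled by
the label register of the party who applies it.
\begin{enumerate}
\item Parties~$1$ and~$3$ share $\ket{\Phi_m}^{QQ'}$. Party~$1$ applies~$U_1$
to~$Q$, and party~$3$ applies~$U_3^\transpose$ to~$Q'$.
\item Party~$1$ sends~$Q$ to party~$2$, who applies~$U_2$ to it.
\item The registers~$Q$ and~$Q'$ are discarded.
\end{enumerate}

\paragraph{Correctness of the protocol.}
In the term indexed by~$(y,z)$, the state of~$QQ'$ after the second step is
$(U_2 U_1 U_3 \tensor \id)\ket{\Phi_m} = \bomega(y,z) \ket{\Phi_m}$. So the global
state is $\ket{\chi_\bomega}\ket{\Phi_m}$, and the error is zero.

If two parties are merged, we number them~$1$ and~$2$, and the cost is zero. If a
party is ignored, we number it~$2$ and omit the second step. That step applies a
unitary operator to~$Q$ and the label register of party~$2$. Both registers are
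traced out, so the omission does not change the state of the others. This proves
parts~1 and~2 of Theorem~\ref{thm-main}.

\subsection{The lower bound for arbitrary protocols}
\label{sec-lower}

The third part of Theorem~\ref{thm-main} rests on the following inequality, whose
proof we defer to the end of this subsection.

\begin{theorem}[Operator Loomis--Whitney inequality]
\label{thm-triangle}
Let $K_{\alpha\beta} : \cH_1 \to \cH_1'$, $L_{\beta\gamma} : \cH_2 \to \cH_2'$,
and $M_{\gamma\alpha} : \cH_3 \to \cH_3'$ be linear operators, where
$\alpha$, $\beta$, and~$\gamma$ range over finite sets. Then
\[
\Big\| \sum_{\alpha,\beta,\gamma} K_{\alpha\beta} \tensor L_{\beta\gamma} \tensor
M_{\gamma\alpha} \Big\|^4
\quad \le \quad \row(K)\col(K)\; \row(L)\col(L)\; \row(M)\col(M) \enspace.
\]
\end{theorem}

By Lemma~\ref{lem-reduction}, it is enough to bound the fidelity~$F$ of a protocol
for the phase task with cost~$q$. Put the protocol in the form described in
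Section~\ref{sec-decompose}, and let~$K$, $L$, and~$M$ be the families given by
Lemma~\ref{lem-decompose}.

\paragraph{(1) Writing the fidelity as a matrix element.}
The fidelity is the length of the vector
$(\bra{\chi_\bomega} \tensor \id)\, V \ket{\chi_1}\ket{\theta}$ on the leftover
registers. So $F = \bra{\chi_\bomega}\bra{\theta'} V \ket{\chi_1}\ket{\theta}$ for
some unit vector~$\ket{\theta'}^{E_A' E_B' E_H'}$. For~$x \in G$, define the
operator
\[
K_{ab}(x) \quad \eqdef \quad (\bra{x}^A \tensor \id)\, K_{ab}\, (\ket{x}^A \tensor \id)
\]
from~$E_A$ to~$E_A'$. Define~$L_{bc}(y)$ and~$M_{ca}(z)$ in the same way. Since
$\density{x} \preceq \id$, for every~$x$ we have
\begin{equation}
\label{eq-compress}
\sum_{a,b} K_{ab}(x) K_{ab}(x)^\dagger \;\preceq\; \row(K)\, \id
\qquad \text{and} \qquad
\sum_{a,b} K_{ab}(x)^\dagger K_{ab}(x) \;\preceq\; \col(K)\, \id \enspace,
\end{equation}
and similarly for~$L$ and~$M$. The protocol does not act on~$R$, so only the terms
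with the same pair~$(y,z)$ in~$\chi_1$ and~$\chi_\bomega$ contribute. Hence
$F = \bra{\theta'} \Omega \ket{\theta} \le \|\Omega\|$, where
\[
\Omega \quad \eqdef \quad \expct_{y,z}\; \omega(y,z) \sum_{a,b,c}
K_{ab}(yz) \tensor L_{bc}(y) \tensor M_{ca}(z) \enspace.
\]

\paragraph{(2) Taking the Fourier transform.}
For $\rho \in \widehat{G}_\omega$ and $1 \le j,k,l \le d_\rho$, let
\begin{align*}
\widehat{K}_{ab}^{\rho,jk} \quad & \eqdef \quad
\sqrt{d_\rho}\; \expct_x\; \big(\rho(x)^\dagger\big)_{jk}\, K_{ab}(x) \enspace, \\
\widehat{L}_{bc}^{\rho,kl} \quad & \eqdef \quad
\sqrt{d_\rho}\; \expct_y\; \rho(y)_{kl}\, L_{bc}(y) \enspace, \\
\widehat{M}_{ca}^{\rho,lj} \quad & \eqdef \quad
\sqrt{d_\rho}\; \expct_z\; \rho(z)_{lj}\, M_{ca}(z) \enspace.
\end{align*}
By Theorem~\ref{thm-pw}, the scalar functions in each line form an orthonormal
basis of~$\complex^G$. The Parseval identity gives
\[
\sum_{\rho,j,k} \widehat{K}_{ab}^{\rho,jk} \big(\widehat{K}_{ab}^{\rho,jk}\big)^\dagger
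\quad = \quad \expct_x\; K_{ab}(x) K_{ab}(x)^\dagger \enspace,
\]
and the same identity holds with the adjoints on the left. Summing over~$a,b$ and
using Eq.~\eqref{eq-compress}, we get $\row(\widehat{K}) \le \row(K)$ and
$\col(\widehat{K}) \le \col(K)$. The same bounds hold for~$\widehat{L}$
and~$\widehat{M}$. By Eq.~\eqref{eq-fourier},
\begin{align}
\Omega \quad & = \quad \expct_{x,y,z}\; \sum_\rho d_\rho
\trace\!\big(\rho(x)^\dagger \rho(y)\rho(z)\big) \sum_{a,b,c}
K_{ab}(x) \tensor L_{bc}(y) \tensor M_{ca}(z) \nonumber \\
& = \quad \sum_\rho \frac{1}{\sqrt{d_\rho}} \sum_{j,k,l}\; \sum_{a,b,c}
\widehat{K}_{ab}^{\rho,jk} \tensor \widehat{L}_{bc}^{\rho,kl} \tensor
\widehat{M}_{ca}^{\rho,lj} \enspace. \label{eq-omega}
\end{align}

\paragraph{(3) Applying the inequality.}
Use the compound indices $\alpha = (a,\rho,j)$, $\beta = (b,\rho',k)$, and
$\gamma = (c,\rho'',l)$, where $j \le d_\rho$, $k \le d_{\rho'}$,
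and~$l \le d_{\rho''}$. Define
\[
K'_{\alpha\beta} \eqdef d_\rho^{-1/2}\, \widehat{K}_{ab}^{\rho,jk}
\;\text{ if } \rho = \rho' , \qquad
L'_{\beta\gamma} \eqdef \widehat{L}_{bc}^{\rho',kl} \;\text{ if } \rho' = \rho'' ,
\qquad
M'_{\gamma\alpha} \eqdef \widehat{M}_{ca}^{\rho,lj} \;\text{ if } \rho'' = \rho ,
\]
and let all other entries be zero. Then Eq.~\eqref{eq-omega} reads
$\Omega = \sum_{\alpha,\beta,\gamma} K'_{\alpha\beta} \tensor L'_{\beta\gamma}
\tensor M'_{\gamma\alpha}$. Every degree~$d_\rho$ is at least~$m$, so
$\row(K') \le \row(K)/m$ and $\col(K') \le \col(K)/m$. The families~$L'$ and~$M'$
have the same row and column norms as~$\widehat{L}$ and~$\widehat{M}$. By
Theorem~\ref{thm-triangle} and Lemma~\ref{lem-decompose},
\[
F^4 \quad \le \quad \|\Omega\|^4 \quad \le \quad
\frac{1}{m^2}\, \row(K)\row(L)\row(M)\; \col(K)\col(L)\col(M)
\quad \le \quad \frac{2^{2q}}{m^2} \enspace.
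\]
This is part~3 of Theorem~\ref{thm-main}. We finish by proving the inequality.

\begin{proof}[Proof of Theorem~\ref{thm-triangle}]
Fix unit vectors $\theta \in \cH_1 \tensor \cH_2 \tensor \cH_3$ and
$\theta' \in \cH_1' \tensor \cH_2' \tensor \cH_3'$. Introduce two registers with
orthonormal bases~$(\ket{\alpha})$ and~$(\ket{\beta})$. We work in the space of
vectors
\[
v \quad = \quad \sum_{\alpha,\beta} \ket{\alpha}\ket{\beta} \tensor v_{\alpha\beta}
\enspace, \qquad v_{\alpha\beta} \in \cH_1' \tensor \cH_2 \tensor \cH_3 \enspace.
\]
On this space, define the linear functional
\[
f(v) \quad \eqdef \quad \sum_{\alpha,\beta,\gamma} \big\langle \theta' ,\;
(\id \tensor L_{\beta\gamma} \tensor M_{\gamma\alpha})\, v_{\alpha\beta} \big\rangle
\]
and the positive semi-definite operators
\[
S \quad \eqdef \quad \sum_{\beta,\beta',\gamma} \ketbra{\beta}{\beta'} \tensor
L_{\beta\gamma}^\dagger L_{\beta'\gamma} \enspace, \qquad
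T \quad \eqdef \quad \sum_{\alpha,\alpha',\gamma} \ketbra{\alpha}{\alpha'} \tensor
M_{\gamma\alpha}^\dagger M_{\gamma\alpha'} \enspace.
\]
The operator~$S$ acts on the $\beta$-register and~$\cH_2$, while~$T$ acts on the
$\alpha$-register and~$\cH_3$. So they commute. Expanding the definitions gives
\begin{align*}
\langle v, Sv \rangle \quad & = \quad \sum_{\alpha,\gamma}
\Big\| \sum_\beta L_{\beta\gamma}\, v_{\alpha\beta} \Big\|^2 \enspace, \\
\langle v, Tv \rangle \quad & = \quad \sum_{\beta,\gamma}
\Big\| \sum_\alpha M_{\gamma\alpha}\, v_{\alpha\beta} \Big\|^2 \enspace, \\
\langle v, STv \rangle \quad & = \quad \sum_{\gamma,\gamma'}
\Big\| \sum_{\alpha,\beta} (L_{\beta\gamma} \tensor M_{\gamma'\alpha})\,
v_{\alpha\beta} \Big\|^2 \enspace.
\end{align*}
Moving~$M_{\gamma\alpha}$ to the other side of the inner product and applying the
Cauchy--Schwarz inequality, we have
\[
|f(v)|^2 \;=\; \Big| \sum_{\alpha,\gamma} \Big\langle M_{\gamma\alpha}^\dagger \theta' ,\;
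\sum_\beta L_{\beta\gamma}\, v_{\alpha\beta} \Big\rangle \Big|^2
\;\le\; \Big( \sum_{\alpha,\gamma} \big\| M_{\gamma\alpha}^\dagger \theta' \big\|^2 \Big)
\langle v, Sv \rangle
\;\le\; \row(M)\, \langle v, Sv \rangle \enspace.
\]
Moving~$L_{\beta\gamma}$ instead gives
$|f(v)|^2 \le \row(L)\, \langle v, Tv \rangle$. Both bounds hold for every~$v$. So
Lemma~\ref{lem-mean}, applied to~$\row(M)\,S$ and~$\row(L)\,T$, shows that
\begin{equation}
\label{eq-mean}
|f(v)|^4 \quad \le \quad \row(L)\row(M)\; \|v\|^2\, \langle v, STv \rangle \enspace.
\end{equation}

Now take $v_{\alpha\beta} \eqdef (K_{\alpha\beta} \tensor \id \tensor \id)\, \theta$.
Then $\|v\|^2 \le \col(K)$, and
\[
f(v) \quad = \quad \Big\langle \theta' ,\; \sum_{\alpha,\beta,\gamma}
(K_{\alpha\beta} \tensor L_{\beta\gamma} \tensor M_{\gamma\alpha})\, \theta \Big\rangle
\enspace.
\]
To bound the last factor in Eq.~\eqref{eq-mean}, let
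$N_{\alpha\beta} \eqdef \sum_{\gamma,\gamma'} \ket{\gamma,\gamma'} \tensor
L_{\beta\gamma} \tensor M_{\gamma'\alpha}$. The two operators in each term no
longer share an index, so
\[
\sum_{\alpha,\beta} N_{\alpha\beta}^\dagger N_{\alpha\beta} \quad = \quad
\Big( \sum_{\beta,\gamma} L_{\beta\gamma}^\dagger L_{\beta\gamma} \Big) \tensor
\Big( \sum_{\gamma',\alpha} M_{\gamma'\alpha}^\dagger M_{\gamma'\alpha} \Big) \enspace.
\]
Thus $\col(N) = \col(L)\col(M)$. By Eq.~\eqref{eq-cs},
\[
\langle v, STv \rangle \quad = \quad
\Big\| \sum_{\alpha,\beta} (K_{\alpha\beta} \tensor N_{\alpha\beta})\, \theta \Big\|^2
\quad \le \quad \row(K)\col(L)\col(M) \enspace.
\]
We substitute these bounds in Eq.~\eqref{eq-mean} and maximize over~$\theta$
and~$\theta'$.
\end{proof}

\subsection{Asymptotic and i.i.d.\ analysis}
\label{sec-iid}

Let~$(r_\ell)$ be non-negative numbers indexed by the six links. We call them
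\emph{achievable} for~$\psi$ if there are protocols for~$\psi^{\tensor n}$ with
error tending to zero that send at most~$n r_\ell + \mathrm{o}(n)$ qubits along
each link~$\ell$.

\begin{proposition}
\label{prop-region}
The rates~$(r_\ell)$ are achievable for~$\psi_\pi$ if and only if
$\sum_\ell r_\ell \ge \log m(\pi)$. Below this threshold the fidelity decays
exponentially in~$n$. In particular, the asymptotic rate of~$\psi_\pi$
is~$\log m(\pi)$.
\end{proposition}

\begin{proof}
Let $m \eqdef m(\pi)$. By Lemma~\ref{lem-product} and Theorem~\ref{thm-main}
for~$\pi^{\boxtimes n}$, the squared fidelity is at most
$2^{n (\sum_\ell r_\ell - \log m) + \mathrm{o}(n)}$. This proves the converse.
If~$m = 1$, no communication is needed. If~$m > 1$ and
$\sum_\ell r_\ell \ge \log m$, divide the copies among the links so that
link~$\ell$ gets at most~$\lceil n r_\ell / \log m \rceil$ of them. Then apply
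part~2 of Theorem~\ref{thm-main} to each copy.
\end{proof}

For instance, the whole cost may be paid by messages from the helper to Alice.
Then Alice sends nothing and Bob receives nothing. We next check that the
multiplier has no effect on the spectra of the marginals.

\begin{lemma}
\label{lem-spectra}
Let~$\pi$ be irreducible of degree~$d$. The spectrum of the marginal of~$\psi_\pi$
on a set $\cS \subseteq \{R,A,B,C,H\}$ depends only on~$\cS$, $|G|$, and~$d$.
\end{lemma}

\begin{proof}
Complementary marginals have the same non-zero eigenvalues, so we may assume that
$R \notin \cS$. With~$R$ traced out, the labels are classical. Any two of them are
independent and uniform, and determine the third. So if~$\cS$ contains~$t$ of the
registers~$A,B,H$, the labels in~$\cS$ are uniformly distributed over
$|G|^{\min\{t,2\}}$ values. Conditioned on these labels, the state of the part
of~$CH_1$ that lies in~$\cS$ is as follows.
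\begin{itemize}
\item If~$\cS$ contains neither~$C$ nor~$H$, this part is trivial.
\item If~$\cS$ contains exactly one of them, the state is~$\id/d$.
\item If~$\cS$ contains both and $t \ge 2$, the labels determine~$yz$, and the
state is pure.
\item If $\cS = \{C,H\}$, then~$yz$ is uniform given~$z$. The state is
$\expct_x (\pi(x) \tensor \id)\, \Phi_d\, (\pi(x) \tensor \id)^\dagger$, which
equals~$\id/d^2$ by the Schur lemma.
\end{itemize}
In each case the spectrum depends only on the stated parameters.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-intro}]
For the first part we use two groups of order eight. Let~$\pi_0$ be the defining
representation of the dihedral group $\{\pm\id, \pm X, \pm Z, \pm XZ\}$. It is an
ordinary representation, so~$m(\pi_0) = 1$. Let~$\pi_1$ be the projective
representation $x \mapsto X^{x_1} Z^{x_2}$ of~$\integers_2^3$. As in
Section~\ref{sec-pauli}, $m(\pi_1) = 2$. Let~$\varphi_k$ be the
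state~\eqref{eq-state} for
$\pi_1^{\boxtimes k} \boxtimes \pi_0^{\boxtimes (n-k)}$. For every~$k$ the group
has order~$8^n$ and the degree is~$2^n$. The representation is irreducible, since
its image spans all $2^n \times 2^n$ matrices. So the spectra agree by
Lemma~\ref{lem-spectra}. The rate is~$k$ by Lemma~\ref{lem-product} and
Proposition~\ref{prop-region}.

For the second part, let~$\tau$ be the $n$-fold $\boxtimes$-power of the Pauli
representation in Section~\ref{sec-pauli}. Its multiplier takes the
values~$\pm 1$, so $\tau'(x) \eqdef \tau(x) \tensor \tau(x)$ is an ordinary
representation of the same group. Consider~$\psi_{\tau'}$, with $C = C_1 C_2$
divided according to the two tensor factors. By Theorem~\ref{thm-main},
moving~$C_1 C_2$ needs no communication.

Any protocol that moves only~$C_1$ can be used to redistribute~$\psi_\tau$. Alice
and the helper share an extra copy of~$\Phi_{2^n}$. Alice applies~$\tau(x)$ to her
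half~$C_2$, controlled by her label~$x$, which turns~$\psi_\tau$
into~$\psi_{\tau'}$. After the protocol she still holds~$AC_2$. She inverts her
operation, and the extra pair is discarded. The cost is the same and the fidelity
is no smaller. This reduction applies equally to tensor powers, so the rate for
moving~$C_1$ is at least~$\log m(\tau) = n$. Sending~$C_1$ directly attains it.
\end{proof}

\section{Conclusion and outlook}
\label{sec-outlook}

Between two parties, closeness to a quantum Markov chain in the sense of
Eq.~\eqref{eq-markov-bound} makes state redistribution cheap~\cite{ABJNT}. With
one helper, a state can be an exact Markov chain across both cuts, be free in all
six two-party relaxations, and still require~$\log|C|$ qubits. For the
states~$\psi_\pi$ we found the zero-error cost and the full asymptotic rate
region. Both are governed by the multiplier of~$\pi$, which cannot be read from
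the spectra of the marginals. Any tight bound for general states with a helper has
to detect this invariant.

We do not know a necessary and sufficient condition for a general state to be
redistributable without communication in the presence of a helper. A first step
would be to decide whether multipliers are the only obstruction among stabilizer
states whose two-party relaxations are free. It would also be useful to know
whether Theorem~\ref{thm-triangle} extends from the triangle to other graphs,
since this could give lower bounds for larger networks. Finally, our lower bound
needs the third party. It does not decide whether the bound in
Eq.~\eqref{eq-markov-bound} is near-optimal for two.

\end{document}
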